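# Identifiability Guarantees for Deep Coupling Flows from a Single Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling flows such as NICE, RealNVP and Glow transform data into independent components, which makes them a natural tool for nonlinear independent component analysis. Existing guarantees that they recover the true components rely on auxiliary labels, piecewise affine maps, or sources with non-smooth densities. We ask whether the architecture alone is enough.

We show that it is, at every depth, when the shift functions are generic. The sources may have unknown smooth densities, including Gaussian ones, and the learner may use arbitrary smooth conditioners. A learner that matches the data distribution needs at least as many layers as the true flow, and it must compute the input of every true conditioner up to a local change of coordinates. With the minimum number of layers, it recovers every hidden representation and the latent variables up to affine maps. Three extra layers can destroy identifiability of the latent variables. We also give a consistent procedure for recovering the depth and the layers from samples.

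## 1 Introduction

Normalizing flows represent a distribution by an invertible map that sends the data to independent latent variables. The standard building block is the coupling layer, which keeps half of the coordinates fixed and uses them to shift and rescale the other half [6, 7, 11]. It was introduced under the name *non-linear independent components estimation* [6], and its latent variables are often used as representations of the data.

Such use raises two questions: (1) whether two flows that fit the same distribution have the same latent variables, and (2) whether their intermediate layers agree. For unrestricted invertible maps, the first answer is negative [9, 16]. It remains negative for volume-preserving maps [3], a class that contains all compositions of additive couplings. Bounding the depth does not obviously help, since three coupling layers are already universal approximators in Wasserstein distance [13].

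Work on identifiable flows has therefore assumed that an auxiliary label is observed [15, 21]. A parallel line of research seeks function classes that are identifiable without labels and still flexible enough to model complex data [3, 12]. To our knowledge, it has remained open whether smooth coupling flows of a given depth form such a class, even with the usual Gaussian prior.

We answer both questions affirmatively for generic flows. Our approach rests on the fact that each layer contributes free functions of only *half* of the variables. The way the density responds to a change in one shift function reveals which half that is. A learner that matches a generic density must be able to reproduce these responses, which forces it to condition on the same variables.

**Contributions and Organization.** Section 2 defines the model. Section 3 shows that learners of any depth must compute the true conditioning blocks, and that learners of minimum depth recover all layers up to affine maps. In particular, depth $L$ represents distributions that depth $L-1$ cannot, for every $L\ge2$ and with no bound on the size of the conditioners. The same section gives counterexamples when the main hypotheses are removed. Section 4 derives a consistent estimator, and Section 5 discusses limitations.

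### 1.1 Related Work

**Identifiability of deep generative models.** Auxiliary variables give identifiability for general mixing functions [10] and for flows [15, 21]. Without them, one can restrict the Jacobian to be conformal [3], orthogonal [20] or sparse [24]. Deep coupling flows generally satisfy none of these restrictions.

The closest results are [12] and [17]. The first treats piecewise affine maps with Gaussian mixture priors. This covers additive couplings with ReLU conditioners, but not smooth conditioners or input-dependent scales. The second treats real analytic maps with Laplace-like sources, whose densities have kinks. Both exploit points of non-smoothness, and our model has none. Table 1 summarizes the comparison. Hidden layers of neural networks can be recovered from the input-output map [8], but here only the distribution is available.

**Table 1: Comparison with prior identifiability results.**

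| | Data | Sources | Mixing | What is identified |
|---|---|---|---|---|
| [10, 15, 21] | Labeled | Exponential family given the label | General, or a flow | Latent variables |
| [3] | **Unlabeled** | At most one Gaussian | Conformal | Latent variables |
| [12] | **Unlabeled** | Gaussian mixture | Piecewise affine | Latent variables |
| [17] | **Unlabeled** | Laplace-like | Real analytic | Latent variables |
| **This work** | **Unlabeled** | Smooth, Gaussian allowed | Generic coupling flow | **Depth, all layers, latent variables** |

**Depth of coupling flows.** It is shown in [13] that four layers cannot represent all linear maps. The same paper separates depths at the level of distributions when the number of parameters per layer is bounded. Our separation concerns exact representation of distributions, holds between any two consecutive depths, and does not bound the number of parameters.

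**Techniques.** Deducing generic identifiability from a containment of tangent spaces is standard for tensor decompositions [4]. We obtain the containment through derivations of a field, a classical tool in transcendence theory [2]. We analyze it by Abel's elimination method [1], familiar from web geometry [18]. Peeling off one layer at a time appears in score-based causal discovery [19] and, under an unknown linear mixing, in [23].

## 2 Setup

Let $n=2m\ge4$, and write $v=(v',v'')$ for the two halves of $v\in\mathbb R^n$. Smooth means $C^\infty$. A *coupling flow of depth $L\ge1$* consists of invertible matrices $A_l$, smooth scales $s_l:\mathbb R^m\to(0,\infty)^m$ and smooth shifts $t_l:\mathbb R^m\to\mathbb R^m$. Starting from $h_0=x$, it computes
$$
g_l=A_lh_{l-1},\qquad u_l=g_l',\qquad h_l=\big(u_l,\ s_l(u_l)\odot g_l''+t_l(u_l)\big),\qquad l=1,\dots,L. \tag{1}
$$
We regard these quantities as functions of $x$. Each $h_l$ is a diffeomorphism of $\mathbb R^n$. We call $s_l$ and $t_l$ the *conditioners*, $u_l$ the *conditioning block* of layer $l$, and $z=h_L$ the output.

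**Assumption 1 (Independent sources).** The data $X$ are such that $Z=z(X)$ has independent coordinates, with smooth positive densities $q_1,\dots,q_n$ and finite variances.

The density of $X$ is then
$$
p(x)=\prod_{i=1}^n q_i(z_i)\ \prod_{l=1}^L\Big(|\det A_l|\prod_{i=1}^m s_{l,i}(u_l)\Big). \tag{2}
$$

**Assumption 2 (Non-degeneracy).** For $l\ge2$, the upper right $m\times m$ block $B_l$ of $A_l$ is invertible. The density $q_n$ is not constant on any interval.

The first condition holds when $A_l$ swaps the two halves, as in NICE and RealNVP. It also holds for almost every matrix, which covers the learned linear maps of Glow. With $C_l$ denoting the upper left block of $A_l$, we have
$$
u_{l+1}=C_{l+1}u_l+B_{l+1}\big(s_l(u_l)\odot g_l''+t_l(u_l)\big). \tag{3}
$$
Thus $(u_l,u_{l+1})$ is an invertible linear function of $h_l$.

Fix an upper bound $L^*\ge L$ on the depth of the learner, and set
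$$
r=(n^2+n+1)^{m^{L^*+n}}.
$$

**Assumption 3 (Generic shifts).** The shifts $t_1,\dots,t_L$ are independent random smooth functions. For each $l$ and almost every $u\in\mathbb R^m$, the vector $(\partial^\alpha t_l(u))_{|\alpha|\le r}$ has a Lebesgue density.

The shifts are drawn once, before any data are generated, and "almost surely" refers to this draw. The matrices, scales and sources are fixed and need not be generic. In particular, $s_l\equiv1$ is allowed. Appendix B.1 verifies Assumption 3 in two cases.

* **Perturbed shifts.** Each $t_l$ is an arbitrary smooth function plus an independent, arbitrarily small Gaussian process with squared exponential kernel and independent coordinates. This case covers all $L^*$ simultaneously.
* **Neural shifts.** Each $t_l$ is a network with one hidden layer of width at least $\binom{r+m}{m}$ and a real analytic, non-polynomial activation, such as tanh, softplus or GELU. Our conclusions then hold for almost every choice of weights.

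**Learners.** A *learner* is any coupling flow of depth $\tilde L\le L^*$ that satisfies Assumption 1 for the same $X$. We mark its components with tildes. Its source densities may differ from the true ones, and it need not satisfy Assumptions 2 and 3.

## 3 Identifiability Results

Section 3.1 defines two notions of recovery, Section 3.2 establishes them, and Section 3.3 gives counterexamples. The proofs for Section 3.2 are in Appendix A.

### 3.1 Block-wise and Layer-wise Recovery

A deep learner can insert layers that cancel, so its layers cannot all correspond to true ones. We can still ask that each true conditioning block appear somewhere in it.

**Definition 1 (Recovery of conditioning blocks).** A learner *recovers the conditioning blocks* if, for each $l$, every point of an open dense subset of $\mathbb R^n$ has a neighborhood on which
$$\tilde u_k=\Phi\circ u_l$$
for some $k$ and some diffeomorphism $\Phi$ between open subsets of $\mathbb R^m$.

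For learners with no spare layers we can ask for more. A linear change of a hidden block $u_l$ can be absorbed into the neighboring matrices and conditioners, so some linear ambiguity is unavoidable.

**Definition 2 (Recovery up to layer-wise affine maps).** A learner *recovers the flow up to layer-wise affine maps* if $\tilde L=L$ and there are invertible affine maps $\Lambda_l$ such that
$$\tilde h_l(x)=\Lambda_l(h_l(x)),\qquad\forall x\in\mathbb R^n,\quad l=1,\dots,L.$$

### 3.2 Identification via Variations of the Density

We first work at a single point $x^0$. Let $S_l$ and $T_l$ be the Taylor series of $s_l$ and $t_l$ at $u_l(x^0)$, written in variables $y=(y_1,\dots,y_m)$. Let $Q_i$ be the Taylor series of $q_i$ at $z_i(x^0)$. Define $K_l$ to be the subfield of $\mathbb R$ generated by:

* the entries of $x^0$ and of all $A_k$;
* the coefficients of all $S_k$, all $Q_i$, and all $T_k$ with $k\ne l$;
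* the entries of $T_l(0)$.

We call $x^0$ *generic* if $q_n'(z_n(x^0))\neq0$ and, for each $l$, the coefficients of $T_l$ of degrees $1,\dots,r$ are algebraically independent over $K_l$. This property does not involve the learner.

**Lemma 1.** Under Assumptions 1–3, the generic points are almost surely dense in $\mathbb R^n$.

In Lemmas 2–5, we fix a generic $x^0$ and identify each smooth function of $x$ with its formal Taylor series at $x^0$. These series form an integral domain $\mathcal R$, with fraction field $\mathbb F$. We write $\bar v=v-v(x^0)$, and we use $O_k$ for terms of degree at least $k$.

For a vector $v$ of series, let $\ker dv$ be the $\mathbb F$-vector space of vector fields $V=\sum_i a_i\,\partial/\partial x_i$, with $a_i\in\mathbb F$, such that $Vv=0$. The $m$-dimensional spaces
$$\mathcal F_l=\ker du_l,\qquad \tilde{\mathcal F}_k=\ker d\tilde u_k$$
consist of the directions along which a conditioning block stays constant. In the coordinates $g_l$, the space $\mathcal F_l$ is spanned by the fields $\partial/\partial g''_{l,i}$. For $j>l$, we describe $\mathcal F_j$ in these coordinates through
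$$
G_{l,j}=\frac{\partial u_j}{\partial g_l''},\qquad \Gamma_{l,j}=-G_{l,j}^{-1}\frac{\partial u_j}{\partial g_l'},
$$
and we call $\Gamma_{l,j}$ its *slope*. Finally, let $p_l$ be the density of $h_l(X)$, and let
$$\gamma_l=(\nabla_{h''}\log p_l)(h_l)$$
be its score in the coordinates that layer $l$ updates.

The next lemma shows that different layers have different directions, and that adjacent layers can be told apart from distant ones.

**Lemma 2.** The following hold.

(a) For $l<j$, the matrix $G_{l,j}(x^0)$ is invertible. Hence $\mathcal F_l\cap\mathcal F_j=0$.

(b) For $l<j$, the slope $\Gamma_{l,j}$ is not constant. If $j\ge l+2$, then $(\partial/\partial g''_{l,i})^2\,\Gamma_{l,j}\neq0$ for some $i$.

(c) For every $l$, we have $\gamma_l(x^0)\ne0$.

Adding a small function $\phi$ to $t_l$ changes $\log p$ to first order by $\gamma_l\cdot\phi(u_l)$. Changes to the learner produce similar terms, involving its conditioning blocks and its individual sources. We list these maps as
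$$(\pi_1,\dots,\pi_d)=(\tilde u_1,\dots,\tilde u_{\tilde L},\tilde z_1,\dots,\tilde z_n),\qquad d=\tilde L+n.$$
The learner is only assumed to match one density. Genericity nevertheless forces it to match these first-order changes.

**Lemma 3.** Fix a learner and a layer $l$, and let $\kappa=n^2+n$. There are $c_{k,\nu}\in\mathcal R$ such that the space
$$
\mathcal T=\Big\{\sum_{k=1}^d\sum_{\nu=1}^\kappa c_{k,\nu}\,\Psi_{k,\nu}(\bar\pi_k)\ :\ \Psi_{k,\nu}\text{ real formal power series}\Big\}
$$
has the following property. For every $i\le m$ and $|\alpha|\le r$, it contains $\gamma_l\cdot\phi_{i,\alpha}(\bar u_l)$ for some vector of series $\phi_{i,\alpha}(y)=y^\alpha e_i+O_{r+1}$.

This many functions of $u_l$ cannot be assembled from functions of unrelated blocks. We prove this by eliminating the unknown series $\Psi_{k,\nu}$.

**Lemma 4.** For every learner and every $l$, there is $k$ with $\tilde{\mathcal F}_k=\mathcal F_l$.

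Passing from generic points to all of $\mathbb R^n$ gives our first theorem.

**Theorem 1.** Under Assumptions 1–3, almost surely every learner has depth $\tilde L\ge L$ and recovers the conditioning blocks. If the conditioners of both flows are real analytic, then for each $l$ there are an index $k$ and a diffeomorphism $\Phi$ of $\mathbb R^m$ with $\tilde u_k=\Phi\circ u_l$ on all of $\mathbb R^n$.

A learner of depth $L$ must spend every layer on a true conditioning block. Lemma 2(b) determines their order, and two consecutive blocks determine the representation between them. We can therefore peel off the layers, starting from the data.

**Lemma 5.** If $\tilde L=L$, then for every $l\le L$ we have $\tilde{\mathcal F}_l=\mathcal F_l$, and the series $\tilde h_{l-1}$ is an affine function of the series $h_{l-1}$.

Independence of the sources then determines the last layer, which yields our main result.

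**Theorem 2.** Under Assumptions 1–3, almost surely every learner of depth at most $L$ recovers the flow up to layer-wise affine maps. In particular, $\tilde z$ is an affine function of $z$. If at most one source is Gaussian, then $\tilde z$ equals $z$ up to permutation, scaling and translation.

Thus, at minimum depth, the latent variables of a generic coupling flow are no more ambiguous than those of a linear mixture.

### 3.3 Impossibility Results

We now show that the depth restriction matters. Suppose that $Z$ is standard Gaussian, and let $\theta=\arctan z_1$. Rotating $(z_2,z_3)$ by the angle $\theta$ preserves the distribution and is not affine. This is a variant of the construction in [9]. The rotation is the composition of three shears:
$$
z_2\leftarrow z_2-\tan(\theta/2)\,z_3,\qquad z_3\leftarrow z_3+\sin(\theta)\,z_2,\qquad z_2\leftarrow z_2-\tan(\theta/2)\,z_3 .
$$
Each shear updates one coordinate from two others. Since $m\ge2$, it is a coupling layer after a permutation. Appending these three layers leaves the distribution of the data unchanged and entangles the output.

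The other hypotheses matter as well. If $t_l\equiv0$, $s_l\equiv1$ and every $A_l$ is the swap, then $X$ is itself standard Gaussian, and the three shears alone form a learner. If instead some $A_{l+1}$ is the identity, then layers $l$ and $l+1$ merge into one, whatever their conditioners. We have shown the following.

**Proposition 1.** With standard Gaussian sources, every flow of depth $L$ has the same data distribution as a flow of depth $L+3$ whose output is not affine in $z$. Theorem 2 fails if either Assumption 3 or the invertibility of the blocks $B_l$ is removed.

## 4 Algorithm for Depth and Layer Recovery

Theorem 2 and Proposition 1 suggest choosing the shallowest flow that fits the data.

Let $\mathcal K$ be a family of flows of depth at most $L^*$, each equipped with source densities as in Assumption 1. We call $\mathcal K$ *compact* if every sequence in it has a subsequence of constant depth that converges to a member of $\mathcal K$. Here the matrices converge entrywise, and the conditioners and source densities converge locally uniformly. One example is a finite list of smooth architectures with Gaussian sources and compact sets of admissible weights.

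**Algorithm 1: Recovering the depth and the layers.**

1. **Input:** $N$ independent samples of $X$ and a family $\mathcal K$.
2. Compute the empirical distribution function $\hat F_N$ on $\mathbb R^n$.
3. For $k=1,\dots,L^*$, look for a member of $\mathcal K$ of depth $k$ whose distribution function $F$ satisfies $\|F-\hat F_N\|_\infty\le N^{-1/3}$.
4. **Return:** the first flow found, with depth $\hat L$ and layers $\hat h_l$.

**Proposition 2.** Suppose that the true flow satisfies the conclusion of Theorem 2 and belongs to a compact family $\mathcal K$. Then, with probability one over the samples, $\hat L=L$ for all large $N$, and
$$
\inf_{\Lambda\text{ affine}}\ \sup_{x\in U}\ \|\Lambda(\hat h_l(x))-h_l(x)\|\longrightarrow0
$$
for every $l\le L$ and every bounded set $U$.

The proof is in Appendix B.2.

## 5 Discussion

We have shown that the distribution of a generic coupling flow determines its minimum depth and, at that depth, all of its representations up to affine maps. Entangled solutions exist, but they require additional layers, and they still compute every true conditioning block.

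Our results have three main limitations. First, the order $r$ is doubly exponential. This is immaterial for perturbed shifts, but the guarantee for neural shifts applies only to widths far beyond those used in practice. We do not know the smallest sufficient width. Second, Proposition 2 gives neither a convergence rate nor an efficient way to perform the search. Third, we treat single-scale flows with equal halves in dimension at least four. Unequal splits, convolutional conditioners and autoregressive layers remain open, as does the effect of one or two extra layers on the latent variables.

## A Proofs for Identifiability

We use two facts throughout.

**Coefficients in $K_l$.** By (1) and (2), the field $K_l$ contains:

* all entries of $g_k(x^0)$ and $h_k(x^0)$, for every $k$;
* the Taylor coefficients of $g_1,\dots,g_l$ at $x^0$;
* the Taylor coefficients of $p_l$ at $h_l(x^0)$.

Each of these numbers is a polynomial, with rational coefficients, in the generators of $K_l$, since none involves a derivative of $t_l$.

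**Derivations.** A derivation of $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ with $\delta(ab)=a\,\delta b+b\,\delta a$. Given elements algebraically independent over a subfield $K$, there is a derivation that vanishes on $K$ and takes any prescribed values on these elements. To construct it, extend the elements to a transcendence basis and differentiate rational functions of that basis. In characteristic zero, the resulting derivation extends to every algebraic extension [14, Ch. VIII, §5].

We apply $\delta$ to power series coefficient by coefficient. It then obeys the product rule and commutes with each $\partial/\partial x_i$. For a series $\Phi$, it satisfies the chain rule
$$
\delta\big(\Phi(\bar v)\big)=(\delta\Phi)(\bar v)+(\nabla\Phi)(\bar v)\cdot\delta\bar v. \tag{4}
$$
No continuity of $\delta$ is needed, because each coefficient of $\Phi(\bar v)$ is a polynomial in finitely many coefficients of $\Phi$ and $\bar v$.

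At a generic point, for all $l$, $i\le m$ and $1\le|\alpha|\le r$, there is therefore a derivation with
$$
\delta|_{K_l}=0,\qquad \delta T_l=y^\alpha e_i+O_{r+1}. \tag{5}
$$
By (1) and (4), such a derivation satisfies
$$
\delta g_k=0\quad(k\le l),\qquad \delta h_l=\delta\bar h_l=\big(0,\ (\delta T_l)(\bar u_l)\big). \tag{6}
$$

### A.1 Proof of Lemma 1

Fix $l$ and condition on the shifts $t_k$ with $k\ne l$. Then $u_l$ is a fixed submersion, so preimages of null sets under $u_l$ are null. By Assumption 3, for almost every $x^0$, the coefficients of $T_l$ up to degree $r$ have a joint density. Fix such an $x^0$, and write these coefficients as $(v,\xi)$, where $v=T_l(0)$.

The generators of $K_l$ form a countable list $\omega(v)$ of continuous functions of $v$. If $\xi$ is algebraically dependent over $K_l$, then there is a polynomial $\Pi$ with integer coefficients such that $\Pi(\omega(v),\cdot)$ is not the zero polynomial but vanishes at $\xi$. For fixed $\Pi$ and $v$, this confines $\xi$ to a null set. There are countably many $\Pi$, so the event has probability zero.

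By Fubini's theorem, almost surely the required algebraic independence holds for all $l$ at almost every $x^0$. By Assumption 2, the set where $q_n'(z_n(x^0))\ne0$ is open and dense. Its intersection with a set of full measure is dense. ∎

### A.2 Proof of Lemma 2

Let $J_k$ be the Jacobian of $t_k$ at $u_k(x^0)$. Its entries are algebraically independent over $K_k$.

**(a)** By (3), $G_{l,l+1}=B_{l+1}\operatorname{diag}(s_l(u_l))$ is invertible. For $l<j<L$, differentiating (3) gives
$$
G_{l,j+1}(x^0)=B_{j+1}J_j\,G_{l,j}(x^0)+E,
$$
where $G_{l,j}(x^0)$ and $E$ have entries in $K_j$. The determinant is a polynomial over $K_j$ in the entries of $J_j$. Its part of degree $m$ is $\det B_{j+1}\det J_j\det G_{l,j}(x^0)$, which is a nonzero polynomial by induction. Algebraic independence shows that the determinant is nonzero.

**(b)** Write $\Gamma=\Gamma_{l,j}$. The fields
$$
V_k=\frac{\partial}{\partial g'_{l,k}}+\sum_{i=1}^m\Gamma_{ik}\frac{\partial}{\partial g''_{l,i}},\qquad k=1,\dots,m,
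$$
satisfy $V_ku_j=0$. Take $\delta$ as in (5) for layer $j-1$, with $\delta T_{j-1}=y_1^3e_1+O_4$. Since $l\le j-1$, the series $g_l$ has coefficients in $K_{j-1}$. Hence $\delta$ commutes with the partial derivatives in the coordinates $g_l$.

Put $w=\bar u_{j-1,1}$ and $a=B_je_1\neq0$. By (6), $\delta u_j=w^3a+O_4$. Applying $\delta$ to $V_ku_j=0$ gives $G_{l,j}(\delta\Gamma)e_k+V_k(\delta u_j)=0$, and so
$$
(\delta\Gamma)e_k=-3w^2\,(V_kw)\,G_{l,j}^{-1}a+O_3 .
$$

At $x^0$, the vectors $V_k$ span the kernel of the Jacobian of $u_j$. By (a) for the pair $(j-1,j)$, the Jacobian of $u_{j-1}$ maps this kernel onto $\mathbb R^m$. Thus $(V_kw)(x^0)\ne0$ for some $k$. For this $k$, the lowest-degree term of $(\delta\Gamma)e_k$ is a nonzero vector times the square of the nonzero linear part of $w$. It follows that $\delta\Gamma$ is not constant, and therefore neither is $\Gamma$.

If $j\ge l+2$, then (a) for the pair $(l,j-1)$ gives a field $Y=\partial/\partial g''_{l,i}$ with $(Yw)(x^0)\ne0$. Then $\delta(Y^2\Gamma)=Y^2(\delta\Gamma)$ has a nonzero constant term, so $Y^2\Gamma\ne0$.

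**(c)** The last entry of $\gamma_L(x^0)$ is $(q_n'/q_n)(z_n(x^0))\ne0$. For $l<L$, we have
$$
p_l(h_l)=p_{l+1}(h_{l+1})\,|\det A_{l+1}|\prod_i s_{l+1,i}(u_{l+1}).
$$
Taking the logarithmic derivative with respect to $h_l''$ yields
$$
\gamma_l(x^0)=B_{l+1}^\top J_{l+1}^\top\gamma_{l+1}(x^0)+b,
$$
where $\gamma_{l+1}(x^0)$ and $b$ have entries in $K_{l+1}$. If $\gamma_{l+1}(x^0)\neq0$, the right side is a nonconstant affine function of $J_{l+1}$ over $K_{l+1}$, so it does not vanish. Downward induction completes the proof. ∎

### A.3 Proof of Lemma 3

Let $1\le|\alpha|\le r$, take $\delta$ as in (5), and set $\phi_{i,\alpha}=\delta T_l$. We compute $\delta p$ in two ways.

*The true flow.* We have
$$p=p_l(h_l)\prod_{k\le l}\Big(|\det A_k|\prod_j s_{k,j}(u_k)\Big).$$
The product over $k\le l$ and the Taylor series of $p_l$ both have coefficients in $K_l$. By (4) and (6),
$$
\delta p/p=\gamma_l\cdot\phi_{i,\alpha}(\bar u_l). \tag{7}
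$$

*The learner.* Let $f$ be one of the scalar functions $\tilde s_{k,j}$, $\tilde t_{k,j}$ or $\tilde q_j$. Let $\pi$ be its argument, which is $\tilde u_k$ or $\tilde z_j$, and let $\Phi$ be the Taylor series of $f$ at $\pi(x^0)$. By (4),
$$
\delta\big(f(\pi)\big)=\Psi_f(\bar\pi)+\nabla f(\pi)\cdot\delta\pi,\qquad\text{where }\ \Psi_f=\delta\Phi-\nabla\Phi\cdot\delta\big(\pi(x^0)\big). \tag{8}
$$
We use the name *elementary terms* for the series $\Psi_f(\bar\pi)$ and for the constants $\delta a$, where $a$ is an entry of some $\tilde A_k$.

The entries of $x^0$ lie in $K_l$, so $\delta\tilde h_0=0$. Apply the product rule and (8) to the learner's recursion (1). By induction on $k$, every coordinate of $\delta\tilde g_k$ and $\delta\tilde h_k$ is a linear combination of elementary terms, with coefficients in $\mathcal R$ that do not depend on $\delta$.

The learner's formula (2) also equals $p$, and $|\det\tilde A_k|$ is a fixed sign times a polynomial in the entries of $\tilde A_k$. Hence $\delta p$ is such a combination too. So is $\delta p/p$, because $p(x^0)>0$ makes $p$ invertible in $\mathcal R$.

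Regard the constants coming from $\tilde A_k$ as constant series in $\bar{\tilde u}_k$. There are then $n^2+n$ elementary terms attached to each $\tilde u_k$, and one attached to each $\tilde z_j$. Take their coefficients in $\delta p/p$ as the $c_{k,\nu}$. By (7), this proves the claim for $\alpha\ne0$.

For $\alpha=0$, add the $m$ entries of $\gamma_l$ to the coefficients attached to $\tilde z_1$, and take $\phi_{i,0}=e_i$. This is possible because $m+1\le\kappa$. Set all unused coefficients to zero. ∎

### A.4 Proof of Lemma 4

It suffices to show that $\ker d\pi_k\subseteq\mathcal F_l$ for some $k$. Indeed, $\ker d\tilde z_j$ has dimension $n-1>m$. Such a $\pi_k$ must therefore be a conditioning block, and equality follows by comparing dimensions.

Suppose instead that for every $k\le d$ there is a vector field $V_k$ with
$$V_k\pi_k=0,\qquad V_ku_l\ne0.$$

*Step 1: an operator that annihilates $\mathcal T$.* Given a vector field $V$ and $e$ elements of $\mathbb F$, some product of at most $e$ factors of the form $V-b$, with $b\in\mathbb F$, annihilates all of them. To construct it, treat the elements in turn. If the current product maps the next element to $c\ne0$, compose it on the left with $V-(Vc)/c$.

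We now construct operators $\mathcal P_0=1,\mathcal P_1,\dots,\mathcal P_d$. The operator $\mathcal P_k$ will be a product of $N_k$ factors of the form $V_j-b$, with $j\le k$. It will annihilate $c_{j,\nu}\Psi(\bar\pi_j)$ for all $j\le k$, all $\nu$ and all $\Psi$.

Given $\mathcal P_{k-1}$, the chain rule yields
$$
\mathcal P_{k-1}\big(c_{k,\nu}\Psi(\bar\pi_k)\big)=\sum_{|\beta|\le N_{k-1}}c_{k,\nu,\beta}\,(\partial^\beta\Psi)(\bar\pi_k),
$$
with $c_{k,\nu,\beta}\in\mathbb F$ independent of $\Psi$. Since $\pi_k$ has at most $m$ components, there are at most $\kappa(N_{k-1}+1)^m$ such coefficients.

Choose a product $\mathcal Q$ of at most that many factors $V_k-b$ that annihilates all these coefficients. The field $V_k$ annihilates every series in $\bar\pi_k$, so $\mathcal Q$ commutes with multiplication by such series. Hence $\mathcal P_k=\mathcal Q\mathcal P_{k-1}$ has the required property, and
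$$
N_k+1\le(\kappa+1)(N_{k-1}+1)^m .
$$
Thus $\mathcal P=\mathcal P_d$ annihilates $\mathcal T$, and its number $N$ of factors satisfies
$$N\le(\kappa+1)^{1+m+\dots+m^{d-1}}\le r.$$

*Step 2: applying it to the true layer.* For a vector $\phi=(\phi^1,\dots,\phi^m)$ of series, the chain rule gives
$$
\mathcal P\big(\gamma_l\cdot\phi(\bar u_l)\big)=\sum_{j=1}^m\sum_{|\beta|\le N}b_{j,\beta}\,(\partial^\beta\phi^j)(\bar u_l), \tag{9}
$$
with $b_{j,\beta}\in\mathbb F$ independent of $\phi$. A derivative of order $N$ arises only when every factor of $\mathcal P$ differentiates $\phi$. If the factors use the fields $V_{k_1},\dots,V_{k_N}$, then for indeterminates $\eta=(\eta_1,\dots,\eta_m)$,
$$
\sum_{|\beta|=N}b_{j,\beta}\,\eta^\beta=\gamma_{l,j}\prod_{a=1}^N\big(\eta\cdot V_{k_a}u_l\big).
$$
Each linear form on the right is nonzero, and some $\gamma_{l,j}$ is nonzero by Lemma 2(c). Hence the $b_{j,\beta}$ are not all zero.

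By Lemma 3, however, (9) vanishes for $\phi=\phi_{i,\alpha}$ whenever $i\le m$ and $|\alpha|\le N$. This is a square linear system for the $b_{j,\beta}$, with matrix entries $(\partial^\beta\phi_{i,\alpha}^j)(\bar u_l)$. Since $N\le r$, the constant term of this matrix is diagonal with entries $\alpha!$. The matrix is therefore invertible, so all $b_{j,\beta}$ vanish. This is a contradiction. ∎

### A.5 Proof of Theorem 1

We work on the event of Lemma 1, which does not depend on the learner. At any generic point, the spaces $\mathcal F_1,\dots,\mathcal F_L$ are distinct by Lemma 2(a). They all occur among the $\tilde{\mathcal F}_k$ by Lemma 4. Hence $\tilde L\ge L$.

Fix $l$. Let $E_k$ be the closed set where all minors of order $m+1$ of the Jacobian of $(u_l,\tilde u_k)$ vanish. If $\tilde{\mathcal F}_k=\mathcal F_l$ at a generic point, then the Taylor series of these minors are zero, so the point lies in $E_k$. The finite union $\bigcup_kE_k$ is thus closed and dense, and equals $\mathbb R^n$. Consequently, the interiors of the $E_k$ have dense union.

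On the interior of $E_k$, the submersions $u_l$ and $\tilde u_k$ have Jacobians with the same kernel. In the coordinates $g_l$, the map $\tilde u_k$ is therefore locally independent of $g_l''$, and its derivative with respect to $u_l$ is invertible. This gives Definition 1.

In the analytic case, choose $k$ such that $E_k$ has nonempty interior. The minors then vanish everywhere. The fibers of $u_l$ and $\tilde u_k$ are connected, since they are affine subspaces in the coordinates $g_l$ and $\tilde g_k$ respectively. Each map is thus constant on the fibers of the other. Both are surjective submersions onto $\mathbb R^m$, so they differ by a diffeomorphism of $\mathbb R^m$. ∎

### A.6 Proof of Lemma 5

By Lemmas 2(a) and 4, the list $\tilde{\mathcal F}_1,\dots,\tilde{\mathcal F}_L$ is a permutation of $\mathcal F_1,\dots,\mathcal F_L$.

We first note that the slope depends only on the space $\mathcal F_j$. Suppose that $v\in\mathcal R^m$ satisfies $\ker dv=\mathcal F_j$ for some $j>l$. Since $\mathcal F_l\cap\mathcal F_j=0$, the matrix $\partial v/\partial g_l''$ is invertible over $\mathbb F$, and
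$$
\Gamma_{l,j}=-\Big(\frac{\partial v}{\partial g_l''}\Big)^{-1}\frac{\partial v}{\partial g_l'}. \tag{10}
$$

*Base case.* We have $\tilde h_0=h_0$, and $\tilde u_1$ is a linear function of $g_1$. If $\tilde{\mathcal F}_1=\mathcal F_j$ with $j>1$, then (10) makes $\Gamma_{1,j}$ constant, contradicting Lemma 2(b). Hence $\tilde{\mathcal F}_1=\mathcal F_1$.

*Inductive step.* Suppose that the claim holds up to some $l<L$. Then $\tilde g_l$ is affine in $g_l$. Since $\tilde{\mathcal F}_l=\mathcal F_l$, the block $\tilde u_l$ is an affine function of $u_l$ alone. The learner's recursion (1) therefore gives
$$
\tilde u_{l+1}=M(\bar u_l)\,g_l''+b(\bar u_l) \tag{11}
$$
for a matrix $M$ and a vector $b$ of series.

The first $l$ spaces have already been matched, so $\tilde{\mathcal F}_{l+1}=\mathcal F_j$ for some $j>l$. By (10) and (11), every operator $(\partial/\partial g''_{l,i})^2$ annihilates $\Gamma_{l,j}$. Lemma 2(b) forces $j=l+1$.

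Now use the coordinates $(u_l,u_{l+1})$. Solving (3) for $g_l''$ and substituting in (11) gives
$$
\tilde u_{l+1}=M_1(\bar u_l)\,\bar u_{l+1}+b_1(\bar u_l).
$$
In these coordinates, the fields $\partial/\partial u_{l,i}$ belong to $\mathcal F_{l+1}=\tilde{\mathcal F}_{l+1}$, so they annihilate $\tilde u_{l+1}$. Hence $M_1$ and $b_1$ are constant. It follows that $(\tilde u_l,\tilde u_{l+1})$ is affine in $(u_l,u_{l+1})$, and thus in $h_l$.

Finally, $(\tilde u_l,\tilde u_{l+1})$ is a linear function of $\tilde h_l$. This linear map is invertible because $\tilde{\mathcal F}_l\cap\tilde{\mathcal F}_{l+1}=\mathcal F_l\cap\mathcal F_{l+1}=0$. Therefore $\tilde h_l$ is affine in $h_l$. ∎

### A.7 Proof of Theorem 2

Theorem 1 gives $\tilde L=L$.

*Hidden layers.* Let $l<L$. By Lemma 5, the second derivatives of the diffeomorphism $\tilde h_l\circ h_l^{-1}$ vanish at $h_l(x^0)$ for every generic $x^0$. These points are dense, so the second derivatives vanish everywhere. Hence $\tilde h_l\circ h_l^{-1}$ is an invertible affine map.

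*Last layer.* It follows that $\tilde g_L$ is an invertible affine function of $g_L$. Since $\tilde{\mathcal F}_L=\mathcal F_L$ at a generic point, its linear part is block lower triangular. Let $H$ be the lower right block. By (1), $\tilde z'$ is an invertible affine function of $z'$, and
$$
\tilde z''=R(z')\,z''+b(z'),\qquad R(z')=\tilde D(z')\,H\,D(z')^{-1},
$$
where $D(z')=\operatorname{diag}s_L(z')$, $\tilde D(z')=\operatorname{diag}\tilde s_L(\tilde z')$, and $b$ is smooth.

Both $Z''$ and $\tilde Z''$ are independent of $Z'$. Let $\mu,\tilde\mu$ be their means and $\Sigma,\tilde\Sigma$ their covariance matrices, which are diagonal and positive definite. Conditioning on $Z'=a$ gives
$$
R(a)\mu+b(a)=\tilde\mu,\qquad R(a)\Sigma R(a)^\top=\tilde\Sigma. \tag{12}
$$
These identities hold for almost every $a$, and then for all $a$ by continuity.

Thus $O(a)=\tilde\Sigma^{-1/2}R(a)\Sigma^{1/2}$ is orthogonal. Define the positive diagonal matrices $E=D(a)D(0)^{-1}$ and $\tilde E=\tilde D(a)\tilde D(0)^{-1}$. Since diagonal matrices commute,
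$$
O(a)\,E=\tilde E\,O(0)=O(0)\,\big(O(0)^\top\tilde E\,O(0)\big).
$$
The two outer expressions are polar decompositions of the same invertible matrix. By uniqueness, $O(a)=O(0)$. So $R$ is constant, and (12) shows that $b$ is constant too. Hence $\tilde z$ is an invertible affine function of $z$.

For the final statement, we use [5, Theorem 11]. Suppose that a random vector has independent non-constant coordinates of finite variance, at most one of them Gaussian. Then any invertible linear map that keeps its coordinates independent is a scaled permutation. Applying this to $Z$ completes the proof. ∎

## B Examples and Consistency

### B.1 Verification of Assumption 3

*Perturbed shifts.* A centered Gaussian process $\zeta$ with squared exponential kernel has smooth paths and a positive spectral density $\rho$. For real coefficients $a_\alpha$ that are not all zero,
$$
\operatorname{Var}\Big(\sum_{|\alpha|\le r}a_\alpha\,\partial^\alpha\zeta(u)\Big)=\int\Big|\sum_{|\alpha|\le r}a_\alpha(\mathrm i\xi)^\alpha\Big|^2\rho(\xi)\,d\xi>0 .
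$$
The vector of derivatives is thus a nondegenerate Gaussian, for every $r$ and $u$. This remains true after taking independent copies, multiplying by a nonzero constant, and adding a fixed function.

*Neural shifts.* Let $t(u)=\sum_{k\le W}v_k\,\sigma(w_k\cdot u+b_k)$, with $v_k\in\mathbb R^m$ and $W\ge\binom{r+m}{m}$. At $u=0$, the derivatives of one hidden unit are $w^\alpha\sigma^{(|\alpha|)}(b)$ for $|\alpha|\le r$. These analytic functions of $(w,b)$ are linearly independent, because the monomials are distinct and no derivative of $\sigma$ vanishes identically.

The determinant formed from the derivatives of the first $\binom{r+m}{m}$ units is therefore a nonzero analytic function of $u$ and the hidden weights. For almost every choice of hidden weights, it is nonzero at almost every $u$. At such a $u$, the vector $(\partial^\alpha t(u))_{|\alpha|\le r}$ is a surjective linear function of $(v_k)$.

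Fix such hidden weights in every layer, and draw the output weights $v_k$ as independent Gaussians. Then Assumption 3 holds, so our conclusions hold for almost every choice of output weights. The scales may share the hidden layer with the shifts, since only the $v_k$ are random.

### B.2 Proof of Proposition 2

Let $F_X$ be the true distribution function. The Vapnik–Chervonenkis inequality for orthants [22] bounds the probability that $\|\hat F_N-F_X\|_\infty>N^{-1/3}$ by $CN^ne^{-cN^{1/3}}$, for positive constants $C,c$ that depend only on $n$. By the Borel–Cantelli lemma, with probability one the true flow passes the test for all large $N$. On this event, $\hat L\le L$ eventually, and the distribution functions of the returned flows converge uniformly to $F_X$.

Every subsequence of the returned flows has a further subsequence of constant depth that converges in $\mathcal K$. Along it, the densities converge pointwise by (2), and hence in $L^1$ by Scheffé's lemma. The limit therefore has distribution function $F_X$, so it is a learner of depth at most $L$.

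By the conclusion of Theorem 2, the limit has depth $L$ and layers $\Lambda_l\circ h_l$. Along this further subsequence, $\hat L=L$ and $\Lambda_l^{-1}\circ\hat h_l\to h_l$ locally uniformly. Since the original subsequence was arbitrary, both claims follow. ∎
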